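# Minimax Dynamic Regret under the Discounted Path Length: Logistic Regression versus General Curved Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The discounted-to-dynamic (D2D) reduction bounds dynamic regret through a path length $P_T^\beta$, which records how much the comparator's moves increase the losses of roughly the last $W=1/(1-\beta)$ rounds. The bounds have the form $dT/W+WP_T^\beta$, and for logistic regression they also grow polynomially with the comparator norm $B$. We determine how far they can be improved. For logistic regression with features in the unit ball and $B\ge\sqrt d$, the minimax regret is $\min\{T,\ dT/W+(dTP_T^\beta)^{1/2}\}$ for every $\beta$, up to factors polylogarithmic in $BT$. One (inefficient) algorithm attains this rate for all $\beta$ at once, whereas ensembles of discounted AIOLI miss it by a power of $T$. For general exp-concave losses, the linear term $WP_T^\beta$ is unavoidable already in dimension two.

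## 1. Introduction

In a changing environment, an online learner is commonly judged by its *dynamic regret* $\text{D-Reg}_T$: its total loss minus the loss $\sum_t f_t(u_t)$ of a moving comparator $u_1,\dots,u_T$. Jacobsen and Cutkosky (2024) proposed to measure the comparator's movement by its effect on past losses:

$$
P_T^\beta=\sum_{t=1}^{T-1}\sum_{s=0}^{t}p^\beta_{t,s}\,\big[f_s(u_{t+1})-f_s(u_t)\big]_+,\qquad p^\beta_{t,s}=\frac{\beta^{t-s}}{\sum_{r=0}^t\beta^{t-r}}. \tag{1}
$$

Here $\beta\in(0,1]$ and $f_0=\frac\lambda2\|\cdot\|^2$. We call $W=\min\{T,1/(1-\beta)\}$ the *window*. Unlike the Euclidean path length $P_T=\sum_t\|u_{t+1}-u_t\|$, this quantity charges little for moves that affect few examples in the window.

Xie, Zhang, Zhao and Zhou (2026) brought this measure to logistic regression through a modular D2D reduction. For features of norm at most $R$ and $\frac12\le\beta\le1-\frac1T$, their discounted version of AIOLI (Jézéquel et al., 2020) has regret

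$$
\tilde O\big((1+BR)\,dT/W+WP_T^\beta\big). \tag{2}
$$

An ensemble then attains $O\big(dB\log(BT)+(dBTP_T^{\beta_\star})^{1/2}\big)$, where the comparator-dependent value $\beta_\star$ balances the two terms.

They point out that the known lower bound for the squared loss does not directly cover this problem. Three questions remain. Is the square root necessary? Is the polynomial dependence on $B$ necessary? For $\beta>\beta_\star$, where the second term of (2) dominates, must regret grow linearly in $P_T^\beta$?

**Our Result I: Logistic Regression.** The answers are yes, no and no. We prove lower and upper bounds of order $dT/W+(dTP_T^\beta)^{1/2}$ that match up to logarithms in $d$, $T$, $\beta$ and $P_T^\beta$ (Theorems 1 and 2). For example, when $d=2$, $W=T$ and $P_T^\beta=1$, the bound (2) is vacuous, while the minimax regret is $\tilde\Theta(\sqrt T)$. We also show that no sharper analysis of the discounted AIOLI ensemble can reach the optimal rate (Theorem 3).

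**Our Result II: General Curved Losses.** For bounded exp-concave losses in the plane, every learner can be forced to suffer regret of order $\min\{T,WP_T^\beta\}$ (Theorem 4). The path term of the D2D reduction is therefore optimal for curved losses as a class.

**Techniques.** The main work is the upper bound. The logistic loss is almost flat on well-classified examples, so $P_T^\beta$ controls the comparator's predictions on past examples only up to a factor $e^{BR}$. We show that the comparator can still be tracked from sketches of its losses on $\tilde O(d)$ past examples, called anchors. An anchor is informative at time $t$ only if $u_t$ does not classify it with a large margin. We create anchors only after wrong guesses, so the guess determines which label a new anchor can have. A potential function chooses the guesses so that enough anchors are informative at all future times simultaneously.

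**Organization.** Section 2 gives the setup and a block decomposition. Section 3 treats logistic regression, Section 4 treats general curved losses, and Section 5 concludes. Related work and all proofs are in the appendices.

## 2. The Discounted Path Length

### 2.1 Setup

In round $t$ of online logistic regression, the learner sees $z_t\in\mathbb R^d$ with $\|z_t\|\le R$ and predicts $\hat y_t\in\mathbb R$. It then sees $y_t\in\{\pm1\}$ and pays $\ell(\hat y_t,y_t)=\ln(1+e^{-y_t\hat y_t})$. We set $f_t(u)=\ell(u^\top z_t,y_t)$ and assume $\|u_t\|\le B$. The learner knows $T$, $B$ and $R$.

Throughout, $T\ge2$, $d\le T$, $L=\ln(2T(1+BR))$, $\sigma(a)=1/(1+e^{-a})$ and $\|z\|_M^2=z^\top Mz$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde hides powers of $L$. The value of $\lambda$ in (1) plays no role: our upper bounds discard the terms with $s=0$, and our lower bounds use comparators of constant norm.

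### 2.2 Reduction to Blocks

Split $[T]$ into at most $3T/W$ consecutive blocks of length $\lceil W/2\rceil$, the last possibly shorter. For a block $I=[a,b]$ and $s\in I$, define

$$
S_I=\sum_{a\le s\le t<b}\big[f_s(u_{t+1})-f_s(u_t)\big]_+,\qquad V_s=\sum_{t=s}^{b-1}\big|f_s(u_{t+1})-f_s(u_t)\big|.
$$

Thus $V_s$ is the variation of the comparator's loss on example $s$ after that example arrives.

**Lemma 1.** *For any losses, $\sum_I S_I\le2WP_T^\beta$. On each block, $\Gamma_I:=\sum_{s\in I}(f_s(u_b)-f_s(u_s))$ satisfies $\Gamma_I\le S_I$ and $\sum_{s\in I}V_s=2S_I-\Gamma_I$.*

In particular, restarting a learner with static regret $\rho$ on every block gives

$$
\text{D-Reg}_T\le3\rho T/W+2WP_T^\beta, \tag{3}
$$

which is the trade-off in (2).

## 3. Dynamic Regret of Logistic Regression

### 3.1 A Lower Bound

**Theorem 1.** *Let $BR\ge\sqrt d$, $\beta\in(0,1]$ and $P\ge1/T$. There is a distribution over data and comparators, always satisfying $P_T^\beta\le P$, on which every learner has*

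$$
\mathbb E[\text{D-Reg}_T]=\Omega\Big(\min\Big\{T,\ \frac{dT}{W\ln T}+\sqrt{dTP}\Big\}\Big).
$$

*The bound $\Omega(\min\{T,\sqrt{dTP}\})$ holds even if $P_T^\beta\le P$ is required for all $\beta\in(0,1]$ at once.*

The second statement covers every comparator-dependent choice of $\beta$, including $\beta_\star$. If $1\le BR<\sqrt d$, the theorem applies with $\lfloor B^2R^2\rfloor$ in place of $d$.

### 3.2 A Matching Upper Bound

**Theorem 2.** *There is a deterministic algorithm such that, for all data, all comparators with $\|u_t\|\le B$, and all $\beta\in(0,1]$ simultaneously,*

$$
\text{D-Reg}_T=O\Big(L^9\,\frac{dT}{W}+L^5\sqrt{dTP_T^\beta}\Big).
$$

Always predicting zero has regret at most $T\ln2$. So under the assumptions of Theorem 1, the minimax regret subject to $P_T^\beta\le P$ is

$$
\tilde\Theta\big(\min\{T,\ dT/W+\sqrt{dTP}\}\big).
$$

The value $\beta_\star$ of Xie et al. satisfies $1-\beta_\star\le(P_T^{\beta_\star}/(dT))^{1/2}$. Theorem 2 therefore gives $\tilde O\big(d+(dTP_T^{\beta_\star})^{1/2}\big)$, which is their guarantee with all polynomial dependence on $B$ removed. Their algorithm is efficient, while ours is an exponentially large mixture.

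*Table 1. Regret subject to $P_T^\beta\le P$, omitting logarithms and the cap at $T$.*

| Losses | Result | Regret |
|---|---|---|
| Logistic | Upper bound, Xie et al. (2026) | $(1+BR)\,dT/W+WP$ |
| Logistic | Lower and upper bounds, Theorems 1 and 2 | $dT/W+\sqrt{dTP}$ |
| Exp-concave | Lower bound, Theorem 4 | $WP$ |

Theorem 2 is not implied by the Euclidean rate $T^{1/3}P_T^{2/3}$. Let $z_t=e_1$ except in the last $n\approx T^{1/3}$ rounds. In those rounds let $z_t=e_2$, let the labels alternate, and let the second coordinate of $u_t$ equal $y_t$. Then $P_T\asymp n$ and $P_T^\beta\asymp n\min\{1,n/W\}$. Up to logarithms, (2) gives $T^{2/3}$ at its best $\beta$, the Euclidean rate gives $T^{5/9}$, and Theorem 2 gives $T^{1/3}$.

### 3.3 Discounted AIOLI Is Not Minimax Optimal

The ensemble of Xie et al. is the uniform Bayes mixture of discounted AIOLI over a pool of discount factors, with $\lambda=1/B^2$.

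**Theorem 3.** *Let $d=2$, $R=1$, $B=2$, and let $T$ be large. For every pool of at most $T$ discount factors, there is an instance with $P_T^1=O(T^{-2/3})$ on which this ensemble has dynamic regret $\Omega(T^{1/3})$.*

On every instance with this budget, Theorem 2 guarantees $\tilde O(T^{1/6})$.

## 4. Dynamic Regret of General Curved Losses

Now the learner plays $x_t$ in a compact convex set $\mathcal X$ and pays $f_t(x_t)$. A loss is $\alpha$-exp-concave if $e^{-\alpha f_t}$ is concave.

**Theorem 4.** *Let $\beta\in(0,1]$ and $P>0$. There are a convex polygon $\mathcal X$ in the unit disk and a distribution over comparators and $\frac12$-exp-concave losses $f_t:\mathcal X\to[0,1]$, always satisfying $P_T^\beta\le P$, on which every learner has*

$$
\mathbb E[\text{D-Reg}_T]\ge\tfrac14\big\lfloor\min\{T/2,\ WP/4\}\big\rfloor.
$$

*The same holds with $2$-Lipschitz losses on the cube $[-\frac12,\frac12]^{\lceil\log_2 2T\rceil}$.*

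Continuous exponential weights has static regret $O(\alpha^{-1}d\ln T)$ for $\alpha$-exp-concave losses on a convex body in $\mathbb R^d$ (Hazan et al., 2007). By (3), the planar lower bound is thus tight up to a constant once $P$ exceeds a constant multiple of $T\ln T/W^2$.

At $W=T$ and $P=1$, these planar losses force linear regret, while planar logistic regression has regret $\tilde O(\sqrt T)$. Theorem 2 therefore cannot follow from convexity and mixability alone.

## 5. Conclusion

The linear path term of the D2D reduction is optimal for exp-concave losses. For logistic regression it can be replaced by $(dTP_T^\beta)^{1/2}$, for every $\beta$ and with only polylogarithmic dependence on $B$, and this is optimal up to logarithms. We have not optimized the logarithmic factors, and we do not know whether a polynomial-time algorithm attains the rate.

## A. Related Work

**Loss-Based Path Length.** The closest works are Xie et al. (2026) and Jacobsen and Cutkosky (2024). The latter treat the squared loss with labels bounded by $Y$. They prove the lower bound $\Omega\big(dY^2\log T+dP+(dP\sum_t(y_t-y_{t-1})^2)^{1/2}\big)$, where $P$ bounds the version of (1) with a maximum over $s$. Theorem 1 borrows their idea of cycling through coordinates with random labels. They meet the budget by shrinking the labels; our labels are binary, so we space out the informative rounds instead. With i.i.d. features, measuring drift by average disagreement goes back to Helmbold and Long (1994).

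**Euclidean Path Length.** Baby and Wang (2021) established the rate $T^{1/3}P_T^{2/3}$ for exp-concave losses. Zhang et al. (2025), Wang et al. (2026) and Li et al. (2026) improved its dimension factor, the last to the optimal $d^{1/3}$. These bounds are incomparable with Theorem 2, and Theorem 1 shows that they have no analogue in terms of $P_T^\beta$. For a fixed comparator, logarithmic dependence on $B$ is due to Foster et al. (2018).

**Tools.** The proof of Theorem 2 uses several known ideas:

- mixing over descriptions of a learner's mistakes (Ben-David et al., 2009);
- halving (Littlestone, 1988) and pessimistic estimators (Raghavan, 1988);
- the perceptron argument (Novikoff, 1962) on a binary tree over a path (Herbster et al., 2008);
- selecting and layering examples by elliptical norms (Auer, 2002; Cesa-Bianchi et al., 2009).

Lemma 4 plays the role that matrix concentration plays in online row sampling (Cohen et al., 2016). Goranci et al. (2026) prove a related concentration result for adaptively chosen rows.

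## B. Omitted Details for Section 2

*Proof of Lemma 1.* Within a block $t-s\le W/2$, so $\beta^{t-s}\ge1-(1-\beta)W/2\ge\frac12$. The denominator in (1) is at most $W$. Hence $p^\beta_{t,s}\ge1/(2W)$, which gives the first claim. The others follow by telescoping $f_s(u_b)-f_s(u_s)$ and using $x\le[x]_+$ and $|x|=2[x]_+-x$. ∎

## C. Omitted Details for Section 3

### C.1 Proof of Theorem 1

Fix an integer $g\in[d,T]$ and split the first $g\lfloor T/g\rfloor$ rounds into periods of length $g$. In the $i$-th round of each period, for $i\le d$, let $z_t=Re_i$. In all other rounds let $z_t=0$. The labels are independent uniform signs.

The $i$-th coordinate of $u_t$ is $y_s/R$, where $s\le t$ is the latest round with $z_s=Re_i$, or the first such round if none has occurred yet. Thus $\|u_t\|=\sqrt d/R\le B$. Every learner has expected loss at least $\ln2$ per round, so

$$
\mathbb E[\text{D-Reg}_T]\ge\big(\ln2-\ln(1+e^{-1})\big)\,d\lfloor T/g\rfloor\ge\frac{dT}{6g}.
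$$

The comparator moves at most $dT/g\le T$ times. A move from $u_t$ to $u_{t+1}$ affects only the examples $s=t+1-g,\ t+1-2g,\dots$, and changes each of their losses by at most $\ell(-1,1)-\ell(1,1)=1$. For these $s$, the intervals $[s,s+g-1]$ are disjoint subsets of $[1,t]$, and

$$
p^\beta_{t,s}\le\frac1g\sum_{r=s}^{s+g-1}p^\beta_{t,r},\qquad p^\beta_{t,s}=\beta^{g-1}p^\beta_{t,s+g-1}.
$$

Therefore $P_T^\beta\le\min\{dT/g^2,\ T\beta^{g-1}\}$ for every $\beta$. If $g=T$, the comparator never moves. So $P_T^\beta\le P$ holds for

$$
g=\max\Big\{d,\ \min\Big\{T,\ \big\lceil\sqrt{dT/P}\,\big\rceil,\ 1+\Big\lceil\frac{2\ln T}{1-\beta}\Big\rceil\Big\}\Big\},
$$

where the last entry is $\infty$ if $\beta=1$. Substituting into $dT/(6g)$ proves the first claim. Omitting the last entry makes $g$ independent of $\beta$ and proves the second. ∎

### C.2 Proof of Theorem 2

By rescaling, and enlarging $B$ if necessary, assume $R=1$ and $B\ge1$.

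An *assisted procedure* is a deterministic online procedure that may ask questions with integer answers. The truthful answers may depend on the entire data sequence and on the comparator. Lemma 3 removes the assistance at a logarithmic price per nonzero answer. We use the following lemma, proved in Appendix C.3.

**Lemma 2.** *Fix a block of $n$ rounds, $k\in[T]$ and $\epsilon\in[\frac1{32T},\frac1{16}]$. There is an assisted routine that, after seeing $z_s$, outputs either a real-valued **estimate** or a **guess** of $y_s$. It asks $O(n^3)$ questions whatever the answers are. If the answers are truthful, then:*

*(a) every estimate is within $2\epsilon$ of $u_s^\top z_s$;*

*(b) at most $O(dL^5)$ rounds have both a wrong guess and $V_s\le k\epsilon$;*

*(c) at most $O(dkL^7)$ answers are nonzero, and each has size $O(BT^2)$.*

Fix the data, the comparator and $\beta$, and write $P=P_T^\beta$. On each block $I=[a,b]$ with $\Gamma_I<0$, replace the comparator by the constant $u_b$. This lowers its loss and makes $V_s=0$ on the block. By Lemma 1, we now have $\sum_sV_s\le4WP$.

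**The assisted predictor.** It first asks for the block length and for $k\in[T]$, reading out-of-range answers as $1$. On each block it runs one copy of the routine for each $\epsilon_i=2^{-i-4}$, $0\le i\le\lceil\log_2T\rceil$. In round $s$, let $i$ be the smallest index whose copy outputs a guess, and call this guess $\tilde y$.

- If no copy guesses, predict the estimate of the last copy.
- If $i=0$, predict $\tilde y\ln T$.
- If $i\ge1$, predict the estimate of copy $i-1$ plus $2\epsilon_{i-1}\tilde y$.

**Its regret.** The loss is nonnegative, $1$-Lipschitz and decreasing in $y\hat y$. By (a), the regret of a round is at most $1/T$ if no copy guesses or if $\tilde y=y_s$. If $\tilde y\ne y_s$, it is at most $16\epsilon_i\ln(1+T)$. In that case either $\epsilon_i\le\min\{1,V_s/k\}$, or $s$ is one of the rounds counted in (b) for copy $i$. Since $\sum_i\epsilon_i\le\frac18$, rounds of the second kind contribute $O(dL^6)$ per block.

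**Removing the assistance.** There are $O(dkL^8)$ nonzero answers per block. Lemma 3 with $Q=O(BT^4)$ gives one algorithm, independent of $\beta$, $k$ and the comparator, with

$$
\text{D-Reg}_T=O\Big(L^9\,\frac{dkT}{W}+L\min\Big\{T,\ \frac{WP}{k}\Big\}\Big).
$$

If $P>T$, take $k=1$. Otherwise take $k=\max\{1,\lceil L^{-4}W\sqrt{P/(dT)}\,\rceil\}\le T$. Both choices give the stated bound. ∎

### C.3 Key Lemma

We prove Lemma 2. Index the block by $1,\dots,n$, and put $\delta=(\epsilon/B)^2$ and $m=\lceil\log_2(3T^2)\rceil$. The *anchors* are the rounds counted in (b). Let $N$ be their final number.

**Step 1: Sketches.** For an anchor $r$ and $t\in[n]$, let

$$
\phi_r(t)=\min\{1,\ y_rz_r^\top u_{\max\{r,t\}}\}.
$$

The function $a\mapsto\ln(1+e^{-a})$ is decreasing, with slope below $-\frac14$ on $(-\infty,1]$. So $\phi_r$ has total variation at most $4V_r\le4k\epsilon$.

Define the *sketch* $\hat\phi_r$ as follows. Round $\phi_r(1)$ to the nearest multiple of $\epsilon$, keep this value, and round afresh whenever the error would exceed $\epsilon$. Between roundings $\phi_r$ moves by more than $\epsilon/2$. Hence the sketch changes at most $8k$ times and has total variation at most $12k\epsilon$. The error $\Delta_r=\phi_r-\hat\phi_r$, extended by $\Delta_r(0)=0$, satisfies $|\Delta_r|\le\epsilon$ and has total variation at most $17k\epsilon$.

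When $r$ becomes an anchor, the routine asks for the initial value and the increments of $\hat\phi_r$, in units of $\epsilon$. At most $8k+1$ of these $n$ answers are nonzero.

Call $r$ *active at* $t\ge r$ if $\hat\phi_r(t)\le\frac12$. Then

$$
y_rz_r^\top u_t\le\tfrac14\ \Longrightarrow\ r\text{ is active at }t\ \Longrightarrow\ z_r^\top u_t=y_r\phi_r(t). \tag{4}
$$

For every $t$, the routine maintains $H_t=\delta I+\sum_r z_rz_r^\top$, summed over the current anchors that are active at $t$.

**Step 2: Queries.** We construct a subroutine $\mathrm{Query}(w,t)$ that returns $w^\top u_t$ to within $2\epsilon\le\frac18$ whenever $\|w\|_{H_t^{-1}}\le1$.

For the current anchors active at $t$, let $\alpha_r=z_r^\top H_t^{-1}w$. Then

$$
w=\delta H_t^{-1}w+\sum_r\alpha_rz_r,\qquad\delta\|H_t^{-1}w\|^2+\sum_r\alpha_r^2=\|w\|^2_{H_t^{-1}}\le1.
$$

By (4),

$$
w^\top u_t=\delta u_t^\top H_t^{-1}w+\sum_r\alpha_ry_r\hat\phi_r(t)+\sum_r\alpha_ry_r\Delta_r(t).
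$$

The first term is at most $\sqrt\delta B=\epsilon$ in absolute value, and the second is known. It remains to estimate the third to within $\epsilon$.

Let $D=1+\lfloor\log_2n\rfloor$. For each eventual anchor $r$ and each dyadic interval $J=(a,b]\subseteq(0,n]$, put $v_{r,J}=\Delta_r(b)-\Delta_r(a)$. Each entry is at most $2\epsilon$ in absolute value. For fixed $r$, the absolute values on each of the $D$ dyadic levels sum to at most $17k\epsilon$. Hence $\|v\|^2\le34NkD\epsilon^2$.

Partition $(0,t]$ into at most $D$ dyadic intervals. Set $x_{r,J}=\alpha_ry_r$ for these intervals and the active anchors, and set all other entries to zero. The third term equals $x^\top v$, and $\|x\|^2\le D$.

The routine keeps a vector $\hat v$, initially zero. It asks for the integer $\iota$ obtained by rounding $x^\top(v-\hat v)/\epsilon$ toward zero, and uses $x^\top\hat v+\iota\epsilon$ as its estimate. If $\iota\ne0$, it then adds $\operatorname{sign}(\iota)\,\epsilon x/D$ to $\hat v$. This lowers $\|v-\hat v\|^2$ by at least $2\epsilon^2/D-\epsilon^2/D=\epsilon^2/D$.

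Provided all queries satisfy $\|w\|_{H_t^{-1}}\le1$, at most $34NkD^2$ of these answers are therefore nonzero. Each has size at most $\sqrt D\,\|v\|/\epsilon=O(T^2)$.

**Step 3: The routine.** For $t,j\in[n]$, initialize

$$
G_t=A_j=\delta I,\qquad\mathcal U_{t,j}=\emptyset,\qquad\Psi_{t,j}=1,\qquad\mathcal K_{t,j}=[-B,B]^n.
$$

Anchors are sorted into layers, and $A_j$ is the regularized Gram matrix of layer $j$. Call round $s$ *resolved at* $t\ge s$ if $\|z_s\|^2_{H_t^{-1}}\le1/m$ at the start of round $s$. The set $\mathcal U_{t,j}$ collects the anchors of layer $j$ that are unresolved at $t$, and $\mathcal K_{t,j}$ is a version space for their values $z_r^\top u_t$. The potential is

$$
\Theta=\sum_t\Phi(G_t,H_t)+\sum_{t,j}\Psi_{t,j},\qquad\Phi(G,H)=\operatorname{tr}\big[(H^{-1}G/16)^m\big].
$$

Round $s$ proceeds as follows.

1. If $s$ is resolved at $s$, output the estimate $\mathrm{Query}(z_s,s)$ and end the round.
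2. Otherwise, let the layer $j_s$ be the least $j$ with $\|z_s\|^2_{A_j^{-1}}>1/(64m)$. It exists because $H_s\succeq\delta I$, so an empty layer qualifies.
3. For each $t\ge s$ at which $s$ is resolved, let $\xi_t\in\{\pm1\}$ be the sign of $\mathrm{Query}(z_s,t)$.
4. For each $t\ge s$ at which $s$ is unresolved and each $j<j_s$, put
$$
c_r=z_r^\top A_j^{-1}z_s,\qquad w=z_s-\sum_{r\in\mathcal U_{t,j}}c_rz_r,\qquad h_{t,j}(\theta)=\mathrm{Query}(w,t)+\sum_{r\in\mathcal U_{t,j}}c_r\theta_r.
$$
Choose $\xi_{t,j}\in\{\pm1\}$ so that $\xi_{t,j}h_{t,j}\ge0$ on at least half of the volume of $\mathcal K_{t,j}$.
5. For $y=\pm1$, let $\Theta^y$ be the value of $\Theta$ after the following hypothetical changes. For each $t$ in line 3, add $z_sz_s^\top$ to $G_t$, and also to $H_t$ if $y=-\xi_t$. For each pair in line 4, multiply $\Psi_{t,j}$ by $1+y\xi_{t,j}/2$. **Guess the label $y$ with the larger $\Theta^y$.**
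6. If the guess is wrong, ask whether $V_s\le k\epsilon$, with zero meaning no. If the answer is yes, $s$ becomes an anchor. Obtain its sketch and update:
   - Add $z_sz_s^\top$ to $A_{j_s}$.
   - For each $t\ge s$, add $z_sz_s^\top$ to $H_t$ if $s$ is active at $t$, and to $G_t$ if $s$ is active or resolved at $t$. If $s$ is unresolved at $t$, insert it into $\mathcal U_{t,j_s}$.
   - For each pair in line 4, multiply $\Psi_{t,j}$ by $1+y_s\xi_{t,j}/2$. If $y_s=-\xi_{t,j}$ and $s$ is inactive at $t$, intersect $\mathcal K_{t,j}$ with $\{\xi_{t,j}h_{t,j}<0\}$.

Ties are broken in favor of $+1$. The routine is well defined for arbitrary answers and asks $O(n^2)$ questions per round. From now on the answers are truthful. Claim (a) follows from Step 2.

**Step 4: The potential stays small.** We always have $G_t\succeq H_t$. By Lemma 4(b), $\Theta^{+1}+\Theta^{-1}\le2\Theta+n$. So a wrong guess implies $\Theta^{y_s}\le\Theta+n/2$.

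Suppose $s$ becomes an anchor. If $t$ is in line 3 and $y_s=-\xi_t$, then $y_sz_s^\top u_t\le\frac18$, so $s$ is active at $t$ by (4). Thus every hypothetical change for $y=y_s$ takes place. The only further changes come from other times at which $s$ is active, and by Lemma 4(a) these do not increase the potential.

Each anchor therefore raises $\Theta$ by at most $n/2$. Initially $\Theta=nd\,16^{-m}+n^2\le n+n^2$. Hence $\Theta\le3T^2\le2^m$ at all times, which gives

$$
G_t\preceq32H_t,\qquad\Psi_{t,j}\le2^m. \tag{5}
$$

Now consider the vector $w$ in line 4. Since $j<j_s$, summing over layer $j$ gives

$$
z_s=\delta A_j^{-1}z_s+\sum_rc_rz_r,\qquad\delta\|A_j^{-1}z_s\|^2+\sum_rc_r^2=\|z_s\|^2_{A_j^{-1}}\le\frac1{64m}.
$$

The vector $w$ consists of the first term and the terms of anchors resolved at $t$. All of these anchors contribute to $G_t$. By Cauchy–Schwarz, $(w^\top x)^2\le x^\top G_tx/(64m)$ for every $x\in\mathbb R^d$. With (5), this yields

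$$
\|w\|^2_{H_t^{-1}}\le\frac1{2m}. \tag{6}
$$

In particular, every query meets the requirement of Step 2.

**Step 5: There are few layers.** Fix $t$, and let $q_j$ be the final size of $\mathcal U_{t,j}$. We claim that, for some $K=O(L^2)$ and every $j$,

$$
\sum_{i>j}q_i\le Kq_j. \tag{7}
$$

Each anchor $s$ counted on the left processed the pair $(t,j)$ in line 4. If $q_j=0$, then $w=z_s$, and (6) would make $s$ resolved at $t$, so the left side is zero. Assume $q_j\ge1$. Call such an anchor a *hit* if $y_s=-\xi_{t,j}$. We count the hits in two groups.

*Hits that are active at $t$.* Let the columns of $E$ be an orthonormal basis of the span of $\{z_r:r\in\mathcal U_{t,j}\}$, for the final set $\mathcal U_{t,j}$. The number $\det(E^\top H_t^{-1}E)$ never increases, and over the whole run it decreases by a factor of at most $(1+T/\delta)^{q_j}$.

At the start of the round of a hit, $\tau:=\|z_s\|^2_{H_t^{-1}}>1/m$, and $z_s-w$ lies in the span. Let $\pi$ be the projection of $z_s$ onto the span in the $H_t^{-1}$ inner product. By (6), $\|\pi\|^2_{H_t^{-1}}\ge\tau-\|w\|^2_{H_t^{-1}}\ge\tau/2$. By the Sherman–Morrison formula, adding $z_sz_s^\top$ to $H_t$ multiplies the determinant by

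$$
1-\frac{\|\pi\|^2_{H_t^{-1}}}{1+\tau}\le1-\frac1{4m}.
$$

So there are at most $4mq_j\ln(1+T/\delta)$ active hits.

*Hits that are inactive at $t$.* Each one removes at least half of the volume of $\mathcal K_{t,j}$. Consider the points $\theta\in[-B,B]^n$ with $|\theta_r-z_r^\top u_t|\le1/(8T)$ for all $r$ in the final set $\mathcal U_{t,j}$. They occupy at least a fraction $(16BT)^{-q_j}$ of the cube.

Since $|c_r|\le1$ and the query error is at most $\frac18$, these points satisfy $|h_{t,j}(\theta)-z_s^\top u_t|\le\frac14$. By (4), an inactive anchor has $y_sz_s^\top u_t>\frac14$. Thus $\xi_{t,j}h_{t,j}(\theta)=-y_sh_{t,j}(\theta)<0$, and these points are never removed. So there are at most $q_j\log_2(16BT)$ inactive hits.

The number of hits is therefore $a=O(q_jL^2)$. If $b$ of the counted anchors are not hits, then (5) gives $2^{-a}(3/2)^b\le2^m$, so $b\le2(a+m)$. This proves (7).

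By (7), the tails $\bar q_j=\sum_{i\ge j}q_i$ satisfy $\bar q_{j+1}\le\frac K{K+1}\bar q_j$. Since $\bar q_1\le T$, the set $\mathcal U_{t,j}$ is empty for $j>1+(K+1)\ln T$. This holds for every $t$, and each anchor $s$ belongs to $\mathcal U_{s,j_s}$. Hence only $O(L^3)$ layers are used.

**Step 6: Counting.** Each anchor of layer $j$ multiplies $\det A_j$ by more than $1+1/(64m)$, and the total growth is at most $(1+T/\delta)^d$. So each layer has $O(dL^2)$ anchors, and $N=O(dL^5)$. This is (b). The number of nonzero answers is at most $N+(8k+1)N+34NkD^2=O(dkL^7)$. The sketch answers have size $O(B/\epsilon)=O(BT)$, which together with Step 2 gives (c). ∎

### C.4 Proof of Theorem 3

**The instance.** Let $n=\lfloor T^{1/3}\rfloor$. Take $z_t=e_1$ for $t\le T-3n$ and $z_t=e_2$ afterwards. Take $u_t=(1,1)$ for $t\le T-n$ and $u_t=(1,-1)$ afterwards. For any labels, $P_T^1\le2n/(T-n)=O(T^{-2/3})$.

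Draw independent labels with $\Pr[y_t=y]=\sigma(yu_t^\top z_t)$. Since $\sigma(-1)>\frac14$, with probability $1-o(1)$ at least $T/4$ rounds $t<T-3n$ have $y_t=-1$. Call this event $\mathcal G$.

**The recursion.** With factor $\gamma$ and the given $B$ and $R$, discounted AIOLI predicts $\hat y_t=x_t^\top z_t$, where $x_t$ minimizes

$$
\frac{\gamma^t}8\|x\|^2+\ell(x^\top z_t,1)+\ell(x^\top z_t,-1)+\sum_{s<t}\gamma^{t-s}\Big(g_s^\top(x-x_s)+\frac{e^{y_s\hat y_s}}6\big(g_s^\top(x-x_s)\big)^2\Big)
$$

and $g_s=\nabla f_s(x_s)$. On our instance this objective separates over the coordinates. If $z_t=z_{t+1}$, the optimality conditions of the two rounds give

$$
\tanh(\hat y_{t+1}/2)+\gamma a_t(\hat y_{t+1}-\hat y_t)=\gamma y_t\sigma(y_t\hat y_t), \tag{8}
$$

where $a_t=\gamma^t/4+\frac13\sum_{s\le t:\,z_s=z_t}\gamma^{t-s}\sigma'(\hat y_s)$.

Call $|\hat y_t-u_t^\top z_t|$ the error of round $t$, and let $\mathcal E_\gamma=\sum_t\min\{1,(\hat y_t-u_t^\top z_t)^2\}$. We show that $\mathcal E_\gamma=\Omega(n)$ on $\mathcal G$, for every $\gamma\in(0,1]$.

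**Case 1: $1-\gamma\ge1/n$.** Then $a_t\le n$. If $t<T-3n$ and $y_t=-1$, the right side of (8) is negative. So either $\hat y_{t+1}<\frac12$ or $\hat y_t-\hat y_{t+1}\ge\tanh(1/4)/n$. In both cases, round $t$ or round $t+1$ has error $\Omega(1/n)$. Hence $\mathcal E_\gamma=\Omega(T/n^2)=\Omega(n)$.

**Case 2: $1-\gamma<1/n$.** If half of the first $n$ rounds with $z_t=e_2$ have error at least $1$, we are done. Otherwise half of them have $|\hat y_t|\le2$. Since $\gamma^{3n}=\Omega(1)$, we get $a_t=\Omega(n)$ throughout the last $2n$ rounds, and (8) gives $|\hat y_{t+1}-\hat y_t|=O(1/n)$ there. The target $u_t^\top z_t$ jumps by $2$ in the middle of these rounds, so $\Omega(n)$ of them have error at least $\frac12$.

**From errors to regret.** Let $\mathcal R_\gamma$ be the dynamic regret with factor $\gamma$. Conditionally on the past,

$$
\mathbb E\,e^{-(\ell(\hat y_t,y_t)-f_t(u_t))/2}=\sum_{y=\pm1}\sqrt{\sigma(y\hat y_t)\,\sigma(yu_t^\top z_t)}\le1-\tfrac12\big(\sigma(\hat y_t)-\sigma(u_t^\top z_t)\big)^2.
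$$

Since $\sigma'\ge\frac1{10}$ on $[-2,2]$, it follows that $\mathbb E\exp(\mathcal E_\gamma/200-\mathcal R_\gamma/2)\le1$. By Markov's inequality and a union bound, with probability at least $\frac12$ every member of the pool has $\mathcal R_\gamma\ge\mathcal E_\gamma/100-2\ln(2T)$.

Fix labels for which both this event and $\mathcal G$ hold. The regret of the uniform Bayes mixture is minus the logarithm of the average of $e^{-\mathcal R_\gamma}$. It is therefore at least $\min_\gamma\mathcal R_\gamma=\Omega(T^{1/3})$. ∎

## D. Omitted Details for Section 4

*Proof of Theorem 4.* Let $\mathcal X$ be the regular $2T$-gon inscribed in the unit circle, or the stated cube. In both cases all vertices have the same norm, and we can choose $2T$ distinct vertices $\pm c_1,\dots,\pm c_T$. For a vertex $c$ and $x\in\mathcal X$, define

$$
g_c(x)=\min\{\theta\in[0,1]:x\in(1-\theta)c+\theta\mathcal X\}.
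$$

This is the gauge of $\mathcal X-c$ evaluated at $x-c$, so it is convex. It vanishes at $c$. It equals $1$ at every other vertex, because vertices are extreme points. Also $g_c(x)\ge\|x-c\|/(2\|c\|)$, so $g_c+g_{-c}\ge1$ and $g_c^2+g_{-c}^2\ge\frac12$.

The map $a\mapsto e^{-a^2/2}$ is concave and decreasing on $[0,1]$, so $g_c^2$ is $\frac12$-exp-concave. On the cube, $g_c(x)=\|x-c\|_\infty$, so $g_c^2$ is $2$-Lipschitz.

Let $n=\lfloor\min\{T/2,WP/4\}\rfloor$, and choose $u_t\in\{\pm c_t\}$ independently and uniformly. Put $f_t=0$ for $t\le T-n$ and $f_t=g_{u_t}^2$ afterwards. The comparator has zero loss. Every learner has expected loss at least $\frac14$ in each of the last $n$ rounds.

It remains to check the budget. For $T-n<s<t$ we have $f_s(u_t)=f_s(u_{t+1})=1$. So only the terms with $s=t>T-n$ contribute to (1), each by $p^\beta_{t,t}$. For $t\ge T/2$, the denominator in (1) contains the terms $\beta^a\ge\frac12$ for $0\le a\le W/2$, so it is at least $W/4$. Hence $P_T^\beta\le4n/W\le P$. ∎

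## E. Supporting Lemmas

**Lemma 3.** *Let $Q\ge2$ be an integer, and suppose an assisted predictor asks at most $Q$ questions whatever the answers are. There is an online algorithm with the following property. For every data sequence and every answer string in $\{-Q,\dots,Q\}^Q$ with $\nu$ nonzero entries, its total logistic loss exceeds that of the predictor run with this string by at most $\ln4+\nu\ln(2Q^2)$.*

*Proof.* Each fixed string defines an ordinary online predictor. Let the entries be independent, each equal to zero with probability $1-1/Q$ and otherwise uniform over the $2Q$ nonzero values. The given string has prior probability at least $\frac14(2Q^2)^{-\nu}$.

Since $\ell(\hat y,y)=-\ln\sigma(y\hat y)$, the Bayes mixture of the probabilities $\sigma(y\hat y_t)$ has total loss $-\ln\mathbb E\,e^{-\mathcal L}$, where $\mathcal L$ is the total loss under a random string. Keeping only the given string in this expectation proves the claim. ∎

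**Lemma 4.** *Let $G\succeq H\succ0$, let $m\ge2$ be an integer, and let $\Phi(G,H)=\operatorname{tr}[(H^{-1}G/16)^m]$. Write $Z=zz^\top$.*

*(a) For every $z$, $\ \Phi(G+Z,H+Z)\le\Phi(G,H)\le\Phi(G+Z,H)$.*

*(b) If $\|z\|^2_{H^{-1}}\le1/m$, then $\Phi(G+Z,H+Z)+\Phi(G+Z,H)\le2\Phi(G,H)+1$.*

*Proof.* Put

$$
M=H^{-1/2}GH^{-1/2}\succeq I,\qquad w=H^{-1/2}z,\qquad v=\frac{(M-I)^{1/2}w}{\sqrt{1+\|w\|^2}}.
$$

The matrix $H^{-1}(G+Z)$ is similar to $M+ww^\top$. The matrix $(H+Z)^{-1}(G+Z)$ is similar to $I+(I+ww^\top)^{-1}(M-I)$, which has the same spectrum as

$$
I+(M-I)^{1/2}(I+ww^\top)^{-1}(M-I)^{1/2}=M-vv^\top\succeq I.
$$

Monotonicity of eigenvalues gives (a).

For (b), let $M_x=M+xqq^\top$, where either $q=w$ and $x\in[0,1]$, or $q=v$ and $x\in[-1,0]$. Put $\mu_i(x)=q^\top M_x^iq$. In both cases $\mu_{-1}\le\|w\|^2\le1/m$. For $q=v$, this follows from $v^\top M^{-1}v\le\|w\|^2/(1+\|w\|^2)$ and the Sherman–Morrison formula.

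We have $\frac d{dx}\operatorname{tr}M_x^m=m\mu_{m-1}$. Since $\mu_i$ is log-convex in $i$,

$$
0\le\mu_{m-1}'=\sum_{i=0}^{m-2}\mu_i\mu_{m-2-i}\le(m-1)\,\mu_{-1}\mu_{m-1}\le\mu_{m-1}.
$$

So $\mu_{m-1}$ changes by a factor of at most $e$ on each interval. Integrating, and using $1+\|w\|^2\le2$, gives

$$
\operatorname{tr}(M+ww^\top)^m+\operatorname{tr}(M-vv^\top)^m-2\operatorname{tr}M^m\le m\,w^\top M^{m-1}\Big(eI-\frac{M-I}{2e}\Big)w.
$$

The function $a^{m-1}\big(e-\frac{a-1}{2e}\big)$ is negative for $a\ge16$ and at most $16^m$ on $[1,16]$. The right side is therefore at most $m\|w\|^2\,16^m\le16^m$. Dividing by $16^m$ proves (b). ∎
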